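# On the Pseudorandomness of Periodic Symmetric Concepts under LWE and LPN Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Chalasani and Jackson showed that embedded symmetric concepts of constant prime period are predictable. They asked whether all embedded symmetric concepts are, at least over the uniform distribution. We show that, under cryptographic assumptions, constant period already allows pseudorandomness.

Let $f_{30}$ be the parity function on $\mathbb Z_{30}$ with its values at 0 and 1 exchanged. Assume that learning with errors (LWE) in dimension $k$ is $2^{k^\gamma}$-hard for some $\gamma>2/3$, and that low-noise learning parity with noise (LPN) over $\mathbb F_2$, $\mathbb F_3$ and $\mathbb F_5$ is polynomially hard. We prove that $f_{30}(\langle\sigma,x\rangle \bmod 30)$, with key and input uniform in $\mathbb Z_{30}^n$, is then a weak pseudorandom function. If LPN modulo 30 is also hard for 0-1 secrets, the same holds with key and input uniform in $\{0,1\}^n$. In that case the function is an embedded symmetric concept.

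Under the corresponding assumptions for other moduli, we classify the periodic basis functions that are unate in their prime-power residues. We determine which are predictable and, for squarefree periods, which are learnable over the uniform distribution.

## 1 Introduction

An embedded symmetric concept counts the 1's in an unknown set of relevant variables and applies a *basis function* to the count. Blum, Chalasani and Jackson [BCJ93] characterized the subclasses that can be learned in terms of such concepts. For prediction they gave algorithms in special cases, among them the basis functions of constant prime period, and they left the general case open even over the uniform distribution.

They also reduced concepts with $\log n$ relevant variables to embedded symmetric concepts. The hardness results of Applebaum, Barak and Wigderson [ABW10] and of Vardi [Var26] therefore carry over. That reduction, however, uses a non-uniform distribution and stores an entire truth table in the basis function. It says nothing about a basis function that repeats a fixed pattern.

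Cryptographers have conjectured that a fixed pattern suffices. Boneh, Ishai, Passelègue, Sahai and Wu [BIPSW18] proposed the concept with repeating pattern 000111 as a weak pseudorandom function, but gave no reduction from a standard assumption. The reductions for rounded inner products in [BPR12, AKPW13] need a modulus that grows with the number of examples. Chen, Ji and Li [CJL25] derive a related problem from LWE for large moduli and leave constant moduli open. Recent constructions from LWE with polynomial modulus reach $NC^1$ [DJK26] and $TC^0$ [Qia26]. The latter combines polynomially many inner products.

We show that one inner product and the modulus 30 are enough. Take the parity pattern of length 30 and exchange its first two symbols:
$$f_{30}=10\,01\,01\,01\,01\,01\,01\,01\,01\,01\,01\,01\,01\,01\,01 .$$
Under subexponential LWE and low-noise LPN, noise-free uniform examples of $f_{30}(\langle\sigma,x\rangle)$ are indistinguishable from examples labeled by coin flips. We know of no published reduction of this kind for any function of one inner product with constant modulus. With weights $\sigma_i\in\mathbb Z_{30}$, both assumptions have their usual form. With 0-1 weights and inputs we need LPN modulo 30 for 0-1 secrets, which is stronger and less studied. Some hardness of noisy parity is necessary, since $f_{30}$ agrees with parity on 14/15 of the residues [FGKP09].

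The proof applies to a family of basis functions, and we give matching algorithms. Consider a periodic $f$ that is *unate*, meaning monotone in its prime-power residues under some orderings of them. Under the usual forms of the assumptions, its concepts are predictable exactly when $f$ is a decision list of prime-power congruences. Thus "the count is divisible by 6 or 10" is predictable, while "the count is divisible by 6, 10 or 15" is not. It was shown in [BCJ93] that, over the uniform distribution, many subclasses must be either learnable or pseudorandom. For unate $f$ of squarefree period, and with the 0-1 form of LPN, we determine which alternative holds.

The reduction splits an LWE sample between two coprime prime-power moduli. Any function of either half is a polynomial whose degree is about the square root of the error bound. This is the saving that Barrington, Beigel and Rudich [BBR94] found for OR modulo composites. The polynomials are far from uniformly distributed, so we add random terms that allow LPN to hide them. These terms sometimes change the value of a polynomial, which would ordinarily corrupt the label. Our main step is to couple the primes. Whenever a random term changes the residue modulo one prime, the other residues are forced to values that already determine the label.

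## 2 Definitions and Notation

Fix a constant $m=m_1\cdots m_r$, where the $m_j$ are powers of distinct primes $p_j$. We identify $w\in\mathbb Z_m$ with its vector of residues $(w_1,\ldots,w_r)$. For $f:\mathbb Z_m\to\{0,1\}$, the class $C_f$ consists of the concepts $f(\sum_{i\in R}x_i \bmod m)$ on $\{0,1\}^n$, for $R\subseteq\{1,\ldots,n\}$. A class is *predictable* if it is PAC-learnable in polynomial time with arbitrary polynomial-time hypotheses.

A *box* is a product of nonempty sets $S_j\subseteq\mathbb Z_{m_j}$. A *slice* of a box is obtained by fixing one coordinate. So the slices of $\mathbb Z_m$ are the residue classes modulo the $m_j$. We call $f$ a *residue list* if it is computed by a decision list with tests of the form $w_j=c$. We call $f$ *unate* if the sets $\mathbb Z_{m_j}$ have linear orders under which $f$ is monotone. Every disjunction of divisibility tests is unate: order $\mathbb Z_{m_j}$ by divisibility by powers of $p_j$.

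*Negligible* means $n^{-\omega(1)}$. Two distributions are *close* if their statistical distance is negligible. They are *indistinguishable* if every polynomial-size circuit family has negligible advantage between them.

Throughout, $\Sigma$ is either $\mathbb Z_m$ or $\{0,1\}$. Let $\rho=|f^{-1}(1)|/m$. Draw one uniform key $\sigma\in\Sigma^n$ and any polynomial number of uniform inputs $x\in\Sigma^n$. We say that $f$ is *pseudorandom over* $\Sigma$ if the examples $(x,f(\langle\sigma,x\rangle))$ are indistinguishable from examples whose labels are independent bits of mean $\rho$. When $\rho=1/2$, this is a weak pseudorandom function.

An LWE sample of *width* $w$ with secret $s$ is $(a,\langle a,s\rangle+e \bmod Q)$. Here $a$ is uniform modulo $Q$, and $e$ has density proportional to $\exp(-\pi e^2/w^2)$.

**Assumption 1 (LWE).** *There is a $\gamma>2/3$ such that the following holds for every polynomially bounded $Q=Q(k)\ge k$ and all large $k$. No circuit of size $2^{k^\gamma}$ has advantage $2^{-k^\gamma}$ between uniform samples and LWE samples of width $3\sqrt k$ with a uniform secret in $\mathbb Z_Q^k$.*

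This follows from the corresponding worst-case quantum hardness of approximating lattice problems within polynomial factors [Reg09, PRS17].

An *$\eta$-noise* in $\mathbb F_p$ is 0 with probability $1-\eta$ and uniform otherwise. For squarefree $m$, an $\eta$-noise in $\mathbb Z_m$ has independent $\eta$-noises as its residues.

**Assumption 2 (LPN$(m,\Sigma)$, for squarefree $m$).** *There is a $\delta>0$ such that, for uniform $\omega\in\Sigma^N$, any polynomial number of samples $(a,\langle a,\omega\rangle+\xi)$ are indistinguishable from uniform. Here $a$ is uniform in $\mathbb Z_m^N$ and $\xi$ is an $N^{-\delta}$-noise.*

By the Chinese remainder theorem, LPN$(m,\mathbb Z_m)$ is ordinary low-noise LPN [Ale03, JLS21] over each field $\mathbb F_{p_j}$. In LPN$(m,\{0,1\})$ the fields share one 0-1 secret.

We will use the following standard fact several times.

**Lemma 3** *Let $q$ be a power of a prime $p$, let $\ell_1,\ldots,\ell_h$ be integer affine forms, and let $F:\mathbb Z_q^h\to\mathbb F_p$. On integer inputs $Y$, the function $F(\ell_1(Y),\ldots,\ell_h(Y))$ is an $\mathbb F_p$-linear combination of products $\prod_i\binom{Y_i}{\kappa_i}$ with $\sum_i\kappa_i\le h(q-1)$. In particular, on 0-1 inputs it is a polynomial of degree at most $h(q-1)$.*

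**Proof:** For $0\le i<q$, the function $\binom yi \bmod p$ has period $q$, because $(1+Z)^q\equiv1+Z^q \pmod p$. These $q$ functions are unitriangular on $\{0,\ldots,q-1\}$, so they span all functions from $\mathbb Z_q$ to $\mathbb F_p$. Hence $F(\ell_1,\ldots,\ell_h)$ is the reduction modulo $p$ of an integer-valued polynomial of degree at most $h(q-1)$. Newton's formula expands that polynomial in the stated products with integer coefficients. ■

## 3 Learning Periodic Concepts

We begin with two algorithms. Both use linearization, as in [BCJ93, AG11], and the first also uses the nested closures of Helmbold, Sloan and Warmuth [HSW90].

Let $\phi_j(x)$ be the vector over $\mathbb F_{p_j}$ of all monomials in $x$ of degree less than $m_j$. By Lemma 3, the indicator of $\sum_{i\in R}x_i\equiv c\pmod{m_j}$ is a linear function of $\phi_j(x)$.

**Theorem 4** *If $f$ is a residue list then $C_f$ is predictable.*

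**Proof:** Take a sample and process the tests of the list in order. Suppose the current test has modulus $m_j$ and output $b$. Let $W$ be the span of $\phi_j(x)$ over the remaining examples whose label is not $b$. Add the rule "if $\phi_j(x)\notin W$, output $b$" to the hypothesis, and remove the examples that this rule covers. All of them have label $b$.

We claim that the remaining examples fail every test processed so far. By induction they fail the earlier tests, so those whose label is not $b$ also fail the current one. The linear function expressing the current test therefore vanishes on $W$, which proves the claim.

At the end, all remaining examples have the default label. We thus have a consistent hypothesis whose size is polynomial in $n$ and independent of the sample size. Occam's razor [BEHW87] completes the proof. ■

**Theorem 5** *If $f$ is constant on some slice of $\mathbb Z_m$, then $C_f$ is PAC-learnable over the uniform distribution.*

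**Proof:** We may assume that $f$ is not constant. Then there are $j$, $c$ and $b$ such that $f=b$ on the slice $w_j=c$, while $f(w^*)\ne b$ for some $w^*$ with $w_j^*=c+1$.

Suppose first that $|R|\ge m$. The sum of $m-1$ random bits takes each residue modulo $m$ with probability at least $2^{1-m}$. So we can efficiently sample the distribution $\mathcal D$ of instances whose label is not $b$.

Let $W$ be the span of $\phi_j(x)$ over polynomially many draws from $\mathcal D$. With high probability, a fresh draw falls outside $W$ with probability at most $2^{-m-2}$. Indeed, until this holds, each draw raises the dimension with constant probability. As in Theorem 4, every instance with count congruent to $c$ modulo $m_j$ falls outside $W$.

Now draw $x$ from $\mathcal D$ and flip bit $i$. If $i\notin R$, the result still has distribution $\mathcal D$. If $i\in R$, then with probability at least $2^{-m}$ we had $x_i=1$ and count $w^*$, so the result falls outside $W$. Estimating these probabilities identifies $R$.

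To allow for $|R|<m$, bound the running time of this procedure and add all sets of size less than $m$ as candidates. Output a candidate consistent with a fresh sample. ■

## 4 Pseudorandomness of Periodic Concepts

In this section $m=p_1\cdots p_r$ is squarefree.

**Definition 6** *A set $A\subseteq\mathbb Z_m$ is a* star *with center $c$ if*

1. *$A$ contains every point that differs from $c$ in at most one coordinate, and*
2. *replacing any coordinate $v_j$ of a point $v\in A$ by $c_j$ gives a point of $A$.*

**Theorem 7** *Suppose that $f^{-1}(0)$ and $f^{-1}(1)$ are both stars. Under LWE and LPN$(m,\Sigma)$, the function $f$ is pseudorandom over $\Sigma$.*

Any two stars meet when $r\le2$, so the hypothesis forces $r\ge3$. The smallest possible period is attained.

**Corollary 8** *Under LWE and LPN$(30,\Sigma)$, the function $f_{30}(\langle\sigma,x\rangle)$ with $\sigma,x\in\Sigma^n$ is a weak pseudorandom function.*

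**Proof:** Use residues modulo 2, 3 and 5. The set $f_{30}^{-1}(1)$ consists of $(0,0,0)$ and all points $(1,*,*)$ other than $(1,1,1)$. It has 15 points and is a star with center $(1,0,0)$. The map $w\mapsto1-w$ carries it onto $f_{30}^{-1}(0)$, which is therefore also a star. ■

The rest of the section proves Theorem 7. We first turn LWE samples into polynomials whose value at the secret is uniform in a given star. We then turn those polynomials into instances that look uniform.

### 4.1 Linked Forms

Fix $\beta$ with $2/3<\beta<\min(\gamma,1)$, and set
$$k=\lceil(\log n)^{1/\beta}\rceil,\qquad \lambda=\lceil k\log^2k\rceil,\qquad B=\lceil k^{1+\beta/2}\log^2k\rceil .$$
Let $q_j$ be the least power of $p_j$ that is at least $\sqrt B\log k$, and let $Q=q_1\cdots q_r$. Since $1/2+\beta/4<\beta$,
$$q_j\log\lambda=o(\log n).\tag{1}$$

We consider two sources of samples $(a,b)\in\mathbb Z_Q^\lambda\times\mathbb Z_Q$. In the *random case* the samples are uniform. In the *planted case* $a$ is uniform and $b=\langle a,s\rangle+e$. Here $s\in\{0,1\}^\lambda$ is fixed, and the errors are independent draws from a distribution $\chi$ on the integers in $[-B,B]$.

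**Lemma 9** *Assume LWE. There is no constant $c$ and circuit family of size $\mathrm{poly}(n)$ such that, for infinitely many $n$ and for all $s$ and $\chi$, the acceptance probability in the planted case exceeds that in the random case by $n^{-c}$.*

**Proof:** We use [BLPRS13, Theorem 4.1] with both error parameters equal to $2^{-k}$. It applies when
$$M\ge\lambda\ge(k+1)\log_2Q+2k \quad\text{and}\quad w\ge\sqrt{\ln(2\lambda(1+2^k))/\pi}.$$
Suppose a distinguisher has advantage $\zeta$ on $M$ samples with a uniform secret in $\{0,1\}^\lambda$, for every width at most $\sqrt{10\lambda}\,w$, where the width may depend on the secret. The theorem then gives, with polynomial overhead, a distinguisher for LWE of dimension $k$ and width $w$. Its advantage is at least $(\zeta-2^{-k})/(3M)-O(2^{-k})$.

The conditions hold for $w=3\sqrt k$ and large $k$. A rounded Gaussian of width at most $\sqrt{10\lambda}\,w=O(k\log k)$ leaves $[-B,B]$ with probability $\exp(-\Omega(k^\beta\log^2k))$, which is negligible. A circuit family as in the statement would therefore break LWE with size and inverse advantage $\mathrm{poly}(n)=2^{O(k^\beta)}$. This contradicts Assumption 1. ■

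Let $q$ and $q'$ be two of the moduli $q_j$. Choose integers $u,u'$ with $uq'-u'q=1$. Given a sample $(a,b)$, draw $\theta$ uniformly from the multiples of $1/(2qq')$ in $[0,1)$. The *linked pair* made from the sample consists of the affine forms
$$\begin{aligned}\ell(X)&=u\,(b-\langle a,X\rangle)+\lfloor\theta q\rfloor &&\pmod q,\\ \ell'(X)&=u'(b-\langle a,X\rangle)+\lfloor(\theta+\tfrac12)q'\rfloor&&\pmod{q'}.\end{aligned}$$

Put $\varepsilon=1/\log k$, and let $\|\cdot\|$ denote distance to the nearest integer. Call $z\in\mathbb Z_q$ *high* if $\|z/q-\frac12\|\le\varepsilon$. The *type* of $z$ records whether it is zero, high or neither.

**Lemma 10** *In the random case, $\ell$ and $\ell'$ are independent uniform forms. In the planted case, the values $z=\ell(s)$ and $z'=\ell'(s)$ satisfy the following for large $n$.*

1. *Each is uniform, and if either is zero then the other is high.*
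2. *The joint distribution of their types does not depend on $s$ or $\chi$.*
3. *Given $z$ and $z'$, the two forms are independent and uniform among the forms with these values at $s$.*

**Proof:** The integer $u$ is a unit modulo $q$, and $u'$ is a unit modulo $q'$. The Chinese remainder theorem now gives the random case. It also gives part 3, since $z$ and $z'$ depend only on $e$ and $\theta$.

The shift by $\theta$ makes each value uniform. Since $ue/q-u'e/q'=e/(qq')$,
$$\Big\|\frac zq-\frac{z'}{q'}-\frac12\Big\|\le\frac B{qq'}+\frac1{\min(q,q')}\le\varepsilon .$$
This proves part 1. It also shows that $z$ and $z'$ are never both high. Together with part 1, this determines the joint distribution of types from its marginals, which proves part 2. ■

### 4.2 Sampling Polynomials

Let $t$ be a constant, to be chosen later. With $\delta$ as in Assumption 2, set
$$h=(r-1)(t+1)+1,\qquad D=h(\max_jq_j-1),$$
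$$N=\lfloor\sqrt n\rfloor,\qquad \eta=N^{-\delta},\qquad K=\lfloor\eta^{-1/2}\rfloor .$$

Let $V$ be the $\mathbb Z_m$-module of multilinear polynomials of degree at most $D$ in $X_1,\ldots,X_\lambda$, viewed as functions on $\{0,1\}^\lambda$. By (1), the number $d$ of its monomials is $n^{o(1)}$. Let
$$U_s=\{P\in V:P(s)=0\}.$$
We write $V_j$ and $U_{s,j}$ for the reductions of $V$ and $U_s$ modulo $p_j$.

In the procedure below, each prime $p_j$ has $t+1$ *places* $(j,0),\ldots,(j,t)$. The last $t$ of them are its *slots*.

**Procedure Sample**$(A,c,v)$

*Assumptions:* $A$ is a star with center $c$, and $v\in A$.

*Output:* A polynomial $P\in V$.

1. For every two places $(i,a)$ and $(j,b)$ with $i<j$ and $(a,b)\ne(0,0)$, make a linked pair modulo $q_i$ and $q_j$ from a fresh sample. Give each place the form with its own modulus. Every slot receives $h-1$ forms.
2. For each $j$, let $G_j(X)$ be the indicator that no form of the place $(j,0)$ is high at $X$.
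3. For each $j$, draw $K$ independent *candidates* $(\xi,\ell,C)$ with independent components:
   - $\xi$ is an $\eta$-noise in $\mathbb F_{p_j}$;
   - $\ell$ is a uniform affine form modulo $q_j$;
   - $C$ is a product of $D-h(q_j-1)$ independent uniform members of $\{1,X_1,1-X_1,\ldots,X_\lambda,1-X_\lambda\}$.
4. Call a candidate *active* if $\xi\neq0$. If a prime has more than $t$ active candidates, discard them. Otherwise assign them to distinct slots of that prime uniformly at random. The *term* of an assigned candidate is $\xi\,C\,Z$, where $Z(X)$ is the indicator that $\ell$ and all forms of its slot vanish at $X$.
5. Return the $P$ that satisfies, for every $j$,
$$P\equiv c_j+(v_j-c_j)\,G_j+(\text{sum of the terms of }p_j)\pmod{p_j}.$$

By Lemma 3, $P$ lies in $V$. Its coefficients can be computed in time $n^{O(1)}$ by interpolating on the points of weight at most $D$.

**Lemma 11** *For large $n$ there is a distribution $\mu$ on $A$, independent of $s$ and $\chi$, such that if $v$ is drawn from $\mu$, then in the planted case $P(s)$ is uniform on $A$.*

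**Proof:** We first show that $P(s)$ always lies in $A$. Suppose that all forms of some slot of $p_i$ vanish at $s$. This slot is linked to every place of every other prime $p_j$, so each such place holds a form that is high at $s$. Hence $G_j(s)=0$, and all terms of $p_j$ vanish at $s$. So $P(s)$ differs from $c$ at most in coordinate $i$, and it lies in $A$.

If there is no such slot, then all terms vanish at $s$. Each coordinate of $P(s)$ is then $v_j$ or $c_j$, and again $P(s)\in A$.

Let $H(v,w)$ be the probability that $P(s)=w$ on input $v$. Then $H$ is a stochastic matrix indexed by $A$. The value $P(s)$ is determined by the types of the linked values, the slot assignments, and the triples $(\xi,\ell(s),C(s))$. Their joint distribution does not depend on $s$ or $\chi$, so neither does $H$.

There are constantly many linked pairs. With probability $1-o(1)$ none of their values is zero or high, and then $P(s)=v$. Thus $H=I+o(1)$, and $H^{-1}=I+o(1)$ has row sums 1. Multiplying the uniform distribution on $A$ by $H^{-1}$ gives a positive vector $\mu$ with sum 1, as required. ■

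Qian [Qia26] corrects a distribution by a similar inversion in a different construction. From now on, Sample$(A)$ denotes the procedure with $v$ drawn from $\mu$.

We next show that the terms supply noise in every direction of $U_s$. Let $\nu_{s,j}$ be the distribution of the polynomial
$$C\cdot\mathbf 1[\ell_1=\cdots=\ell_h=0].$$
Here $C$ is drawn as in step 3, and the $\ell_i$ are independent uniform forms modulo $q_j$ subject to $(\ell_1(s),\ldots,\ell_h(s))=(1,0,\ldots,0)$. Every such polynomial lies in $U_{s,j}$.

**Lemma 12** *A linear functional on $V_j$ that is not identically zero on $U_{s,j}$ is nonzero on a draw from $\nu_{s,j}$ with probability at least $(q_j(2\lambda+1))^{-D}=n^{-o(1)}$.*

**Proof Sketch:** (The Appendix has the full proof.) The support of $\nu_{s,j}$ spans $U_{s,j}$, so the functional is nonzero somewhere on it. Its value has low degree in the coefficients of the forms, so it is nonzero often. ■

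**Lemma 13** *Let $U=U_s$ in the planted case and $U=V$ in the random case. The output of Sample$(A)$ is within statistical distance $r\eta^{(t+1)/2}$ of*
$$P'+\xi_1u_1+\cdots+\xi_Ku_K,$$
*where $(P',u_1,\ldots,u_K)$ is a random element of $V\times U^K$, and the $\xi_i$ are $\eta$-noises in $\mathbb Z_m$, independent of it and of each other. Except with negligible probability, $u_1,\ldots,u_K$ generate $U$.*

**Proof:** Consider the planted case. Condition on the values at $s$ of all linked forms and all candidates' forms. By Lemma 10, the forms are then independent and uniform subject to those values.

Call a candidate $(\xi,\ell,C)$ *good* if $\ell(s)=1$. Suppose that a good candidate of $p_j$ is assigned to a slot whose forms $\ell_2,\ldots,\ell_h$ have values $z_2,\ldots,z_h$ at $s$. Replacing each $\ell_i$ by $\ell_i-z_i\ell$ does not change the common zero set of the $h$ forms. The new forms are independent and uniform subject to the values $(1,0,\ldots,0)$. The candidate's term is therefore $\xi$ times a draw from $\nu_{s,j}$, whichever slot it received. This draw is independent of the other terms and of $G_1,\ldots,G_r$.

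Now define a second experiment. Let $P'$ be the output of the procedure with the good candidates omitted. For each $i$ and $j$, let $u_i \bmod p_j$ be an independent draw from $\nu_{s,j}$ if the $i$th candidate of $p_j$ is good, and 0 otherwise. Output $P'+\sum_i\xi_iu_i$ with fresh noises $\xi_i$.

Couple the fresh noises with the noises of the good candidates. Given any noises for which no prime has more than $t$ active candidates, the two experiments have the same distribution. The remaining event has probability at most $r(K\eta)^{t+1}\le r\eta^{(t+1)/2}$.

In the random case all forms are independent and uniform. We treat every candidate as good, and draw $u_i \bmod p_j$ as above but with unconstrained forms. The same bound on the distance holds.

It remains to show that the $u_i$ generate $U$. It suffices that they span $U$ modulo each $p_j$. Fix a nonzero linear functional on that space.

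- In the planted case, each candidate is good with probability $1/q_j$.
- In the random case, the functional is not identically zero on $U_{s',j}$ for some point $s'$, because two distinct hyperplanes span $V_j$. Uniform forms have the values $(1,0,\ldots,0)$ at $s'$ with probability $q_j^{-h}$.

In both cases, Lemma 12 shows that the functional is nonzero on each $u_i$ independently with probability $n^{-o(1)}$. There are at most $p_j^d$ functionals, and $d=n^{o(1)}$ while $K=n^{\Omega(1)}$. A union bound finishes the proof. ■

### 4.3 From Polynomials to Instances

A *table* is a list $T=(\tau_1,\ldots,\tau_n)\in V^n$, and we write $Tx=\sum_ix_i\tau_i$. In a *random table* the entries are independent.

- If $\Sigma=\mathbb Z_m$, each entry is uniform in $V$.
- If $\Sigma=\{0,1\}$, each entry is uniform in the set $\mathcal M$ consisting of the $d$ monomials $g$ and their complements $1-g$.

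In both cases, for every $s$, the vector $\sigma=(\tau_1(s),\ldots,\tau_n(s))$ is uniform in $\Sigma^n$, and
$$(Tx)(s)=\langle\sigma,x\rangle.\tag2$$
For $S\subseteq V$, we write $x\leftarrow T^{-1}(S)$ for a uniform $x\in\Sigma^n$ subject to $Tx\in S$.

Call a map from $\Sigma^n$ to a finite set $Y$ *regular* if it has two properties. First, every point of $Y$ has $(1\pm n^{-\omega(1)})|\Sigma|^n/|Y|$ preimages. Second, a close-to-uniform preimage of any given point can be sampled in polynomial time.

Let $U$ be $V$ or some $U_s$. It has a basis $w_1,\ldots,w_e$. For $V$ we take the monomials, and for $U_s$ we take the differences $g-g(s)$ over the nonconstant monomials $g$. The next lemma hides an LPN secret in a random table.

**Lemma 14** *Except with negligible probability, the map $x\mapsto Tx$ of a random table is regular. Furthermore, there is an efficiently samplable distribution on tables $T'$ and linear maps $\alpha_1,\ldots,\alpha_e:\mathbb Z_m^n\to\mathbb Z_m^N$ with the following properties.*

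1. *For each fixed $\omega\in\Sigma^N$, the table defined by $Tx=T'x+\sum_i\langle\alpha_i(x),\omega\rangle w_i$ is close to a random table.*
2. *Except with negligible probability, $J(x)=(\alpha_1(x),\ldots,\alpha_e(x),T'x)$ is a regular map to $(\mathbb Z_m^N)^e\times V$.*

**Proof Sketch:** (The Appendix has the full proof.) Each coordinate of each $\alpha_i$ is a signed sum over its own group of positions. The second half of the table makes $T'x$ uniform. ■

We now replace structured instances by uniform ones, in the spirit of the lossy-mode argument of [AKPW13]. The directions of the noise may differ from one instance to the next.

**Lemma 15** *Assume LPN$(m,\Sigma)$. Fix $U$ as above, and fix polynomially many tuples $(P',u_1,\ldots,u_K)\in V\times U^K$, in each of which the $u_l$ generate $U$. Draw one random table $T$, and produce one instance for each tuple. The sequences given by the following two rules are indistinguishable:*

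1. *$x\leftarrow T^{-1}(P'+\sum_l\xi_lu_l)$, with fresh $\eta$-noises $\xi_l$;*
2. *$x\leftarrow T^{-1}(P'+U)$.*

**Proof:** We reduce from LPN, and begin by drawing $T'$ and the $\alpha_i$ from Lemma 14.

For each tuple, write $u_l=\sum_iE_{il}w_i$. Because the $u_l$ generate $U$, the matrix $E$ maps $\mathbb Z_m^K$ onto $\mathbb Z_m^e$. Take $K$ fresh challenge samples $(a_l,b_l)$. Using the regularity of $J$, sample $x$ subject to
$$\alpha_i(x)=-\sum_lE_{il}\,a_l\quad(1\le i\le e),\qquad T'x=P'+\sum_lb_lu_l .$$

Let $\omega$ be the LPN secret, or any fixed vector of $\Sigma^N$ if the challenge is uniform. Put $\xi_l=b_l-\langle a_l,\omega\rangle$. The $\xi_l$ are independent of the $a_l$. They are $\eta$-noises for an LPN challenge, and they are uniform for a uniform challenge. For the table $T$ of Lemma 14,
$$Tx=P'+\sum_lb_lu_l-\sum_l\langle a_l,\omega\rangle u_l=P'+\sum_l\xi_lu_l .$$

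Since $E$ is onto, the prescribed values of the $\alpha_i(x)$ are uniform and independent of the $\xi_l$. The map $x\mapsto(\alpha_1(x),\ldots,\alpha_e(x),Tx)$ is $J$ followed by a bijection, so its fibers have almost equal sizes. Hence, given the $\xi_l$, the instance $x$ is close to uniform on $T^{-1}(P'+\sum_l\xi_lu_l)$.

For an LPN challenge this is the first rule. For a uniform challenge, $P'+\sum_l\xi_lu_l$ is uniform on $P'+U$. The fibers of $T$ have almost equal sizes, so the result is close to the second rule. ■

### 4.4 The Reduction

**Proof of Theorem 7:** Suppose that, for infinitely many $n$, a polynomial-size circuit has advantage $n^{-c}$ on $M\le n^c$ examples. We may assume that it accepts true examples more often. Choose the constant $t$ so that $Mr\eta^{(t+1)/2}=o(n^{-c})$.

Given samples that are either planted or random, draw a random table $T$. Produce each of the $M$ examples as follows.

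1. Draw a bit $y$ of mean $\rho$.
2. Let $P=\text{Sample}(f^{-1}(y))$.
3. Draw $x\leftarrow T^{-1}(P)$, and output $(x,y)$.

Then run the circuit on these examples. The reduction has polynomial size once the two distributions $\mu$ are hardwired to exponential precision.

Let $U$ be as in Lemma 13. We claim that replacing step 3 by $x\leftarrow T^{-1}(P+U)$ changes the acceptance probability by $o(n^{-c})$. First use Lemma 13 to replace every $P$ by $P'+\sum_l\xi_lu_l$. Next fix the labels and tuples, and apply Lemma 15. This is permitted because circuits are non-uniform. Finally, the coset $P'+U$ is unchanged by adding $\sum_l\xi_lu_l$, so Lemma 13 lets us return to the original $P$. This proves the claim.

In the random case $U=V$. The modified instances are then uniform and independent of their labels.

In the planted case $U=U_s$. By (2), each modified instance is uniform subject to $\langle\sigma,x\rangle=P(s)$, and $\sigma$ is a uniform key. By Lemma 11 and the choice of $y$, the value $P(s)$ is uniform in $\mathbb Z_m$, and $y=f(P(s))$. By the regularity of $T$, the value $\langle\sigma,x\rangle$ of a uniform $x$ is also close to uniform. So the modified examples are close to true examples with key $\sigma$.

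For every $s$ and $\chi$, the reduction therefore accepts in the planted case with probability at least $n^{-c}/2$ more than in the random case. This contradicts Lemma 9. ■

## 5 Classifying Unate Periodic Concepts

For unate functions, the algorithms of Section 3 and the hardness result of Section 4 leave no gap.

**Lemma 16** *Let $m$ be squarefree. If $f$ is unate and is constant on no slice of $\mathbb Z_m$, then $f^{-1}(0)$ and $f^{-1}(1)$ are stars.*

**Proof:** Let $c$ be the top point of the product order. Replacing a coordinate by $c_j$ preserves the value 1, by monotonicity. Every slice $w_j=a$ contains a point of value 1, so its top point has value 1. These top points are exactly the points that differ from $c$ in at most one coordinate. Thus $f^{-1}(1)$ is a star. The same argument with the bottom point applies to $f^{-1}(0)$. ■

### 5.1 Representation-Independent Learning

**Theorem 17** *Let $f$ be unate, with any constant period $m$. Assume LWE, and LPN$(p,\mathbb Z_p)$ for each prime $p$ dividing $m$. Then $C_f$ is predictable if and only if $f$ is a residue list.*

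**Proof:** One direction is Theorem 4. For the other, suppose that $f$ is not a residue list. Start with the box $\mathbb Z_m$. As long as $f$ is constant on some slice of the box but not on the whole box, delete that slice. If this process ended in a box on which $f$ is constant, the deleted slices would form a residue list for $f$. So it ends in a box $S_1\times\cdots\times S_r$ with no constant slice.

Let $a_j$ and $b_j$ be the top and bottom elements of $S_j$, and let $m'=p_1\cdots p_r$. Define $g$ on $\mathbb Z_{m'}$ by $g(w)=f(y)$, where $y_j=a_j$ if $p_j$ divides $w$, and $y_j=b_j$ otherwise. The function $g$ is unate. The image of each slice of $\mathbb Z_{m'}$ contains the top and bottom points of a slice of the box, so $g$ has no constant slice. By Lemma 16 and Theorem 7, $g$ is pseudorandom over $\mathbb Z_{m'}$. Since $g$ is not constant, $g(\langle\sigma,x\rangle)$ cannot be predicted with arbitrarily small constant error.

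It remains to reduce this prediction problem to $C_f$. Represent $\sigma$ and $x$ by integer vectors. With $\varphi$ denoting Euler's function,
$$y_j\equiv a_j+(b_j-a_j)\langle\sigma,x\rangle^{\varphi(m_j)}\pmod{m_j}.$$
So $g(\langle\sigma,x\rangle)=f(F_\sigma(x))$ for a polynomial $F_\sigma$ over $\mathbb Z_m$ of degree at most $m$.

For each monomial of degree at most $m$, create an $m\times m$ array of Boolean variables. In every row, set as many variables to 1 as the value of the monomial at $x$, reduced modulo $m$. Let $R$ contain as many rows of this array as the coefficient of the monomial in $F_\sigma$. The count on $R$ is then $F_\sigma(x)$ modulo $m$. The new instance has polynomial length and does not depend on $\sigma$. A predictor for $C_f$ would therefore predict $g(\langle\sigma,x\rangle)$. ■

For example, "divisible by 6, 10 or 15" and "divisible by 6 or 35" are unate and have no constant slice. Under these assumptions both are unpredictable, although each of their disjuncts is predictable [BCJ93].

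### 5.2 Learning over the Uniform Distribution

**Theorem 18** *Let $f$ be unate with squarefree period $m$. If $f$ is constant on a residue class modulo some prime factor of $m$, then $C_f$ is PAC-learnable over the uniform distribution. Otherwise, under LWE and LPN$(m,\{0,1\})$, uniform examples of the concept in $C_f$ with a uniformly random relevant set are indistinguishable from examples with independent labels of mean $\rho$.*

**Proof:** The first statement is Theorem 5. The second follows from Lemma 16 and Theorem 7 with $\Sigma=\{0,1\}$. ■

In the second case, no polynomial-time algorithm predicts with accuracy $\max(\rho,1-\rho)+1/\mathrm{poly}(n)$. Under the stated assumptions, this answers the uniform-distribution question of [BCJ93] in the negative, already for the single basis function $f_{30}$.

## 6 Further Research

Our method needs three prime factors. In particular, it does not prove the conjecture of [BIPSW18] for period 6, whose basis function is not unate. We expect Theorem 17 to hold without the unateness condition, and period 6 is the first case to settle.

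Theorem 18 uses LPN with a 0-1 secret shared among the primes, and it requires a squarefree period. It would be good to remove either restriction.

Finally, we have proved only superpolynomial security, because the LWE dimension in the reduction is polylogarithmic in $n$. Can security $2^{n^{\Omega(1)}}$ for a concept of constant period be derived from standard assumptions?

## Appendix

**Proof of Lemma 12:**

Write $p=p_j$ and $q=q_j$, and let $\psi$ be the functional. Let $Y_i$ be whichever of the literals $X_i$ and $1-X_i$ is 0 at $s$. The nonconstant monomials in the $Y_i$ of degree at most $D$ span $U_{s,j}$. In each of them, write all factors but one as $1-(1-Y_i)$ and expand. This shows that $U_{s,j}$ is spanned by products of at most $D$ literals, exactly one of which is false at $s$. Choose such a product $u^*$ with $\psi(u^*)\ne0$.

Divide the literals of $u^*$ into $h$ groups of size at most $q-1$ and a remainder of size at most $D-h(q-1)$. Put the false literal in the first group. Let $C^*$ be the product of the remainder, and let $\ell_i^*$ be the affine form that counts the false literals in group $i$. This count is less than $q$, so it vanishes modulo $q$ only when it is zero. Hence
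$$u^*=C^*\cdot\mathbf 1[\ell_1^*=\cdots=\ell_h^*=0],$$
and the forms have the values $z^*=(1,0,\ldots,0)$ at $s$.

A draw from $\nu_{s,j}$ has $C=C^*$ with probability at least $(2\lambda+1)^{-D}$. Its forms are $\Lambda(X-s)+z^*$, where $\Lambda\in\mathbb Z_q^{h\times\lambda}$ is uniform and independent of $C$. Extend $\psi$ to all functions on the cube, so that $\psi(P)=\sum_X\psi_XP(X)$ for some coefficients $\psi_X$. When $C=C^*$, the value of $\psi$ on the draw is
$$\Psi(\Lambda)=\sum_{X\in\{0,1\}^\lambda}\psi_X\,C^*(X)\,\mathbf 1[\Lambda(X-s)+z^*=0].$$
This function is not identically zero, because $\psi(u^*)\ne0$.

Each summand is a function of $h$ affine forms, modulo $q$, in the entries $\Lambda_i$ of $\Lambda$. By Lemma 3,
$$\Psi=\sum_\kappa c_\kappa\prod_i\binom{\Lambda_i}{\kappa_i},$$
where every $\kappa$ has total degree at most $D$. Choose $\kappa$ of largest total degree with $c_\kappa\ne0$. Taking $\kappa_i$ forward differences in each entry $\Lambda_i$ turns $\Psi$ into the nonzero constant $c_\kappa$.

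These differences involve at most $D$ entries. So for every setting of the other entries, some setting of these makes $\Psi$ nonzero. Thus $\Psi(\Lambda)\ne0$ with probability at least $q^{-D}$. Multiplying the two probabilities gives the stated bound, which is $n^{-o(1)}$ by (1). ■

**Proof of Lemma 14:**

Let $L=\lceil\log^2n\rceil$. In the first half of the table we choose disjoint groups $\Gamma_{i,l}$ of $L$ positions each, for $i\le e$ and $l\le N$. Each position $a$ in a group gets a sign $\epsilon_a=\pm1$. Coordinate $l$ of $\alpha_i(x)$ is $\sum_{a\in\Gamma_{i,l}}\epsilon_ax_a$. The table in part 1 then has
$$\tau_a=\tau'_a+\epsilon_a\omega_lw_i\qquad\text{for }a\in\Gamma_{i,l},$$
and $\tau_a=\tau_a'$ elsewhere.

*The case $\Sigma=\mathbb Z_m$.* Since $eNL=n^{1/2+o(1)}$, we may choose the groups arbitrarily. Let all signs be $+1$, and let $T'$ be a random table. Then $T$ is a random table for every $\omega$.

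The entries in the second half fail to generate $V$ with probability at most $\sum_jp_j^{\,d-\lfloor n/2\rfloor}$, which is negligible. When they do generate $V$, both $J$ and $T$ are onto linear maps. Their fibers then have equal sizes and can be sampled by Gaussian elimination modulo each prime.

*The case $\Sigma=\{0,1\}$.* An entry of a random table can be drawn in three steps. Draw $\tau^0$ uniformly from $\mathcal M$. Draw $\tau^1$ uniformly from $\mathcal M\cap(\tau^0+U)$. Then select one of the two by a fair coin. Both $\tau^0$ and $\tau^1$ are uniform in $\mathcal M$, and so is the result.

The set $\mathcal M$ contains the constants 0 and 1. Hence each basis vector can be written as $w_i=g_i^1-g_i^0$ with $g_i^0,g_i^1\in\mathcal M$. These $e$ pairs are distinct, and each occurs as $(\tau^0,\tau^1)$ with probability at least $(2d)^{-2}=n^{-o(1)}$. Except with negligible probability, each pair therefore occurs at least $NL$ times in the first half. Choose the groups $\Gamma_{i,l}$ among the positions with pair $(g_i^0,g_i^1)$.

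Let $T'$ be the table selected by independent fair coins $c_a$, and let $\epsilon_a=(-1)^{c_a}$. Then $T$ is the table selected by the coins $c_a\oplus\omega_l$ on $\Gamma_{i,l}$ and by $c_a$ elsewhere. For fixed $\omega$ these are again independent fair coins. This proves part 1.

For part 2, note that except with negligible probability every monomial occurs at least $L$ times as an entry in the second half. Reserve a group of $L$ such positions for each monomial. There are now $b=eN+d$ groups in all, one for each coordinate of $J$. By Fourier inversion, a signed sum of $L$ fair bits takes each value modulo $m$ with probability
$$\frac{1\pm m\cos(\pi/m)^L}{m}=\frac{1\pm n^{-\omega(1)}}m .$$

To sample a preimage of a given point under $J$, proceed as follows.

1. Set the positions outside all groups uniformly.
2. Set each $\Gamma_{i,l}$ uniformly subject to its required signed sum.
3. Set the group of each monomial uniformly subject to the required coefficient of that monomial in $T'x$.

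Steps 2 and 3 can be carried out by rejection sampling. Every preimage is produced with probability $(1\pm n^{-\omega(1)})\,m^b2^{-n}$. So the output is close to uniform on the fiber, and the fiber has $(1\pm n^{-\omega(1)})\,2^n/m^b$ points. Thus $J$ is regular. The same argument, using only the groups of the monomials, shows that a random table is regular. ■
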